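# The computational complexity of strong margin adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization learns at a fast rate as soon as a margin condition holds on the model being used, and Arlot and Bartlett showed how to adapt to such local conditions along nested models. We ask whether these guarantees can be obtained in polynomial time, with no restriction on the form of the predictor. We first prove that any procedure beating the rate $n^{-1/2}$ by a power of $n$ under a local margin condition can be used to complete partial labelings inside the models. Fast rates are therefore NP-hard, even for improper procedures, for sparse halfspaces, decision trees, two-term DNF and intersections of two halfspaces. For sparse models, assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$, we obtain a nearly tight bound: the best polynomial-time rate is the one given by the global margin condition. We then prove a converse. When the models lie in a class over which risk minimization is tractable, efficient completion yields a strongly margin-adaptive oracle inequality, up to factors polynomial in the dimension and $\ln n$. For such collections, the best exponent of $1/n$ attainable in polynomial time is either $1$ or $1/2$.

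*Keywords:* adaptivity; computational complexity; improper learning; margin condition; model selection; oracle inequalities

## 1. Introduction

The setting of this paper is binary classification. The data are $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathcal X\times\{0,1\}$ with distribution $P$. A predictor $t:\mathcal X\to\{0,1\}$ has risk $L(t)=P(t(X)\ne Y)$. Let $\eta(x)=P(Y=1\mid X=x)$ and let $s=\mathbf 1_{\eta\ge1/2}$ be the Bayes predictor. We write
$$\ell(t)=L(t)-L(s)=\mathbb E\big[|2\eta(X)-1|\,\mathbf 1_{t(X)\ne s(X)}\big],\qquad \Delta(t,u)=P(t(X)\ne u(X)).$$
The empirical versions of $L$ and $\Delta$ are $L_n$ and $\Delta_n$. A *model* $S_m$ is a set of predictors, and $s_m$ minimizes $L$ over $S_m$.

### 1.1. Global and local margin conditions

If $s\in S_m$ and $S_m$ has VC-dimension $V_m$, empirical risk minimization (ERM) has excess risk at most of order $\sqrt{V_m/n}$. The condition of Mammen and Tsybakov [22, 26], which we normalize as
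$$\forall z\in(0,1]\qquad P(|2\eta(X)-1|\le z)\le z^\alpha,\tag{1}$$
improves this to $(V_m/n)^{(1+\alpha)/(2+\alpha)}$, up to a logarithm. This condition is *global*: it does not involve the model.

The analysis of ERM only needs a *local* condition,
$$\forall t\in S_m\qquad \ell(t)\ge\varphi_m\big(\sqrt{v(t)}\big).\tag{2}$$
Here $v(t)=\Delta(t,s)-\ell(t)^2$ is the variance of the excess loss, and $\varphi_m$ is convex and non-decreasing with $\varphi_m(0)=0$. The case $\varphi_m(x)=h_mx^2$ is often called a Bernstein condition [3]. It gives the rate $V_m\ln(n)/(nh_m)$, whatever the value of $\alpha$; see [18, 23], and [12] for recent sharp bounds.

### 1.2. Strong margin adaptivity and its cost

Given models $(S_m)_{m\in\mathcal M}$, Arlot and Bartlett [2] call a procedure *strongly margin adaptive* if it does as well as the best model, each model being credited with its own unknown $\varphi_m$. They prove that local Rademacher penalties achieve this for nested models. For $\varphi_m(x)=h_mx^2$, their predictor $\tilde s$ satisfies, with high probability,
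$$\ell(\tilde s)\le C\inf_{m\in\mathcal M}\Big\{\ell(s_m)+\frac{V_m\ln n+\ln\operatorname{Card}\mathcal M}{nh_m}\Big\}.\tag{3}$$
They also show that (3) can be much better than any bound based on the global condition.

In their Section 6.1, they ask for strongly margin-adaptive penalties that are cheaper to compute. Since ERM is itself NP-hard for many models, we ask the question for the whole procedure: can (3) be obtained in polynomial time?

The hardness of ERM does not answer this, because (3) does not require $\tilde s$ to belong to a model. Convex surrogates, boosting and overparametrized methods all exploit this freedom. Procedures that do so are called *improper*.

### 1.3. Related results

The classical NP-hardness results in learning [5, 13, 25] restrict the form of the predictor, and some disappear without that restriction. For instance, two-term DNF formulas are hard to fit, but easy to learn improperly from noiseless data [25]. The gap proved for sparse regression by Zhang, Wainwright and Jordan [28], under $\mathrm{NP}\not\subset\mathrm{P/poly}$, likewise concerns estimators that return sparse vectors.

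Lower bounds for improper procedures usually rest on cryptographic or average-case assumptions. This is so for intractability results [8, 16, 27] and for trade-offs between time and sample size [7, 9]. Applebaum, Barak and Xiao [1] identified obstacles to deriving the former from NP-hardness.

The closest work is by Blanc, Koch, Strassle and Tan [4], who avoid these obstacles by bounding the sample size. They construct classes of VC-dimension one, made of encoded NP certificates, that cannot be learned efficiently from few noiseless examples. Their reduction takes time exponential in the sample size. It therefore rules out logarithmic sample sizes under $\mathrm{NP}\ne\mathrm{RP}$, and needs exponential hardness assumptions to reach polynomial ones. Our reduction uses noisy labels, runs in time polynomial in the sample size, and applies to standard models.

### 1.4. Our results

Our results relate fast rates to a noiseless problem, *completion*: given labels that some predictor of a model fits, label further points so that this remains true.

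First, a procedure whose risk is $\mathrm{poly}(d)\,n^{-1/2-\varepsilon}$ under a local margin condition, in dimension $d$, solves the completion problem (Theorem 1). This makes fast rates NP-hard for many standard models, even when the right model and its margin constant are known (Corollary 1).

Second, for sparse models we determine the polynomial-time rate up to a factor $d^{O(\varepsilon)}$ (Theorem 2). It is $(d/n)^{(1+\alpha)/(2+\alpha)}$, on a class of distributions where ERM achieves about $d/n$.

Third, completion is the only obstacle when the models lie in a class over which ERM is tractable. We give a polynomial-time procedure that adapts to all the $\varphi_m$, with leading constant close to one (Theorem 3). This yields a dichotomy (Corollary 2).

Section 2 fixes the framework. Sections 3, 4 and 5 state the three groups of results, Section 6 discusses them, and Section 7 contains the proofs.

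## 2. The computational framework

A *family* is a sequence of collections of models indexed by a size parameter $d$. The points of $\mathcal X$ are encoded with $\mathrm{poly}(d)$ bits, so $\mathcal X$ is finite. A family may depend on further parameters encoded with $\mathrm{poly}(d)$ bits, such as a sparsity level. All parameters are given to the algorithms.

A *procedure* is a randomized algorithm that receives the sample and a point $x$, and returns a label $\tilde s(x)$. It is *efficient* if it runs in time $\mathrm{poly}(d,n)$ on every input. Nothing else is assumed about $\tilde s$. We let algorithms draw uniform integers from a given range, which fair coins simulate with exponentially small error.

For $h\in(0,1]$, let $\mathcal P(S,h)$ be the set of distributions such that some element of $S$ equals $s$ almost surely, and
$$\forall t\in S\qquad\ell(t)\ge h\,\Delta(t,s).$$
These distributions satisfy (2) on $S$ with $\varphi(x)=hx^2$, and $S$ has no approximation error.

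A family has *efficient fast rates* if there exist $h\in(0,1)$, $\varepsilon>0$, a polynomial $C$ and an efficient procedure such that
$$\forall d,n,\quad\forall m\in\mathcal M,\quad\forall P\in\mathcal P(S_m,h)\qquad\mathbb E\,\ell(\tilde s)\le C(d)\,n^{-1/2-\varepsilon}.\tag{4}$$
When $V_m$ and $\ln\operatorname{Card}\mathcal M$ are polynomial in $d$, this is a much weaker requirement than strong margin adaptivity.

A predictor $t$ *fits* a set $\sigma$ of labeled points if $t(x)=y$ for all $(x,y)\in\sigma$. A model fits $\sigma$ if one of its elements does. The *completion problem* is as follows.

- The input is $\sigma$ and a list $A\subset\mathcal X$ containing the points of $\sigma$.
- The output is a labeling $u:A\to\{0,1\}$. Every model that fits $\sigma$ must contain a predictor that fits $\sigma$ and equals $u$ on $A$.

If no model fits $\sigma$, any output is correct. A family is *efficiently completable* if a randomized polynomial-time algorithm solves this problem with probability at least $0.9$ on every input. For nested models, this means completing $\sigma$ inside the smallest model that fits it.

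## 3. Fast rates require completion

### 3.1. General result

The following result makes no assumption on the models. The collection may consist of a single model.

**Theorem 1.** *A family that has efficient fast rates is efficiently completable.*

The proof is in Section 7.1.

**Remark 1.**

1. To label a new point $b$, we run the procedure on data that are noiseless on $\sigma$ and carry fair coin flips at $b$. Suppose that $\sigma$ determines the label of $b$ within a model. Biasing the coin by order $n^{-1/2}$ toward that label produces a distribution in $\mathcal P(S_m,h)$, under which the procedure must find the label. Such a bias is statistically invisible, so the procedure also finds the label when the coin is fair.
2. A nearly fair coin also drives the lower bound for non-nested models in [2], Theorem 2. That example has two constant predictors as models, and no completion exists there. The fact that answering only determined questions suffices to build a witness goes back to work on promise problems [10].

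### 3.2. Standard models

Let $\mathcal X=\{0,1\}^d$. We call $(S_{d,k})_{0\le k\le d}$ *sparse models* if:

- $S_{d,k}$ contains every disjunction $\bigvee_{i\in I}x_i$ with $\operatorname{Card}I\le k$;
- each element of $S_{d,k}$ depends on at most $k$ coordinates.

Examples are halfspaces with at most $k$ non-zero weights, decision trees with at most $k$ internal nodes, formulas with at most $k$ occurrences of variables, and threshold networks with at most $k$ non-zero input weights. All of these are nested in $k$.

**Corollary 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, none of the following single-model families has efficient fast rates:*

(a) *any sparse model $S_{d,k}$, with $k$ given to the procedure;*

(b) *two-term DNF formulas on $\{0,1\}^d$;*

(c) *intersections of two closed halfspaces, on $\{0,\pm\frac13,\pm\frac12,\pm1\}^d$.*

The proof is also in Section 7.1. For sparse halfspaces or decision trees, it follows that no efficient procedure attains the bound (3) in expectation, even with $C$ replaced by $\mathrm{poly}(d)\,n^{1/2-\varepsilon}$.

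**Remark 2.** The corollary covers every constant $h<1$, and this range is exact in case (b). Indeed, $h=1$ forces the labels to be noiseless, and fitting a 2-CNF formula [25] then gives risk $O(d^2/n)$ in polynomial time.

## 4. Tight lower bound for sparse models

Corollary 1 does not specify the dependence on $d$, the sample sizes at which the gap appears, or the effect of the global condition (1). The next theorem does.

Fix $h\in(0,1)$, $\alpha\in[0,\infty)$ and $\varepsilon>0$. Let $\mathcal Q_{d,k}$ be the set of $P\in\mathcal P(S_{d,k},h)$ that satisfy (1) and under which $X$ takes at most $d^{1+\varepsilon}$ values.

**Theorem 2.** *Assume that $\mathrm{NP}\not\subset\mathrm{P/poly}$. Let $(S_{d,k})$ be sparse models, and let $n=n_d$ be any sample sizes with $d\le n_d\le d^{O(1)}$. For every efficient procedure, even one that is given $k$, there are infinitely many $d$ such that*
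$$\max_k\ \sup_{P\in\mathcal Q_{d,k}}\mathbb E\,\ell(\tilde s)\ \ge\ d^{-\varepsilon}\Big(\frac dn\Big)^{(1+\alpha)/(2+\alpha)}.\tag{5}$$

The proof is in Section 7.2.

**Remark 3.** Under $P\in\mathcal Q_{d,k}$ there are at most $2^{d^{1+\varepsilon}}$ predictors, up to almost sure equality. The standard bounds for ERM over finite classes ([6], Section 5) give two comparisons.

1. ERM over $S_{d,k}$ has expected excess risk at most $Cd^{1+\varepsilon}/(hn)$. The gap therefore appears as soon as $n$ is a power of $d$ larger than one.
2. Predicting the majority label at each observed point is efficient, and is ERM over all predictors. Its expected excess risk is at most $C_\alpha(d^{1+\varepsilon}/n)^{(1+\alpha)/(2+\alpha)}$. So (5) is tight up to a factor of order $d^{2\varepsilon}$, and a rule that ignores the model is nearly optimal among efficient ones.

## 5. Collections with a tractable relaxation

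### 5.1. An oracle inequality in polynomial time

A *tractable relaxation* of a family is a class $H\supset\bigcup_mS_m$ with two properties.

- Its VC-dimension is at most a known integer $V$, with $1\le V\le\mathrm{poly}(d)$.
- Given points $x_i$ and rational numbers $c_i$, a minimizer of $\sum_ic_ig(x_i)$ over $g\in H$ can be found, and then evaluated, in polynomial time.

If $\mathcal X$ is an explicit list of $\mathrm{poly}(d)$ points, the class of all predictors is a tractable relaxation of any family.

Assume that the family is also efficiently completable. Fix a rational $\theta\in(0,1/10]$, and set
$$W=25V\lceil\log_2(2n+2)\rceil,\qquad\tau=W/n,\qquad J=\lceil\log_2n\rceil,$$
$$\rho(g,g')=\min_{0\le i\le J}\big\{2^{-i}\Delta_n(g,g')+2^i\tau\big\}.$$
The quantity $\rho(g,g')$ is an error bar for $L_n(g)-L_n(g')$.

Start from any $w_0\in H$. For $j=0,\dots,J-1$, put $a=a_j=2^{1-j}$ and $w=w_j$, and perform three steps.

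1. For weights $q\in[0,1]^{2n}$, let $Q(g)=n^{-1}\sum_{i=1}^n\sum_{y\in\{0,1\}}q_{i,y}\mathbf 1_{g(X_i)\ne y}$. Choose $q$ minimizing $Q(w)$ subject to
$$\forall g\in H\qquad|Q(g)-Q(w)-L_n(g)+L_n(w)|\le2\rho(g,w).\tag{6}$$
If (6) is infeasible, set $w_{j+1}=w$ and skip the next two steps.
2. Repeat the following $25J$ times, independently. Form $\sigma$ by including each $(X_i,y)$ independently with probability $\min\{1,\theta q_{i,y}/(80na)\}$. Complete $\sigma$ on $\{X_1,\dots,X_n\}$. Record as a *candidate* an element of $H$ that disagrees least with this completion.
3. Let $w_{j+1}$ be any candidate $u$ such that $\rho(u,w)\le2a$, and $\rho(u,u')\le a/3$ for more than half of the candidates $u'$. If there is none, set $w_{j+1}=w$.

The output is
$$\tilde s\in\arg\min_{g\in H}\{L_n(g)+\rho(g,w_J)\}.$$

Step 1 replaces the noisy sample by a weighted one that ranks predictors in nearly the same way, but on which a good model makes almost no error. Step 2 then extracts from it a labeled set that the good model fits exactly.

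**Theorem 3.** *Consider an efficiently completable family with a tractable relaxation, and let $K=10^8W^3/\theta^2$. The procedure above is efficient. For every $P$ and all $(\varphi_m)_{m\in\mathcal M}$ satisfying (2),*
$$\mathbb E\,\ell(\tilde s)\le\inf_{m\in\mathcal M}\Big\{(1+10\theta)\,\ell(s_m)+\varphi_m^\star\Big(\sqrt{K/n}\Big)\Big\}+\frac Kn,\tag{7}$$
*where $\varphi_m^\star(x)=\sup_{y\ge0}\{xy-\varphi_m(y)\}$.*

For $\varphi_m(x)=h_mx^2$, the term $\varphi_m^\star(\sqrt{K/n})$ equals $K/(4nh_m)$. The procedure does not use the $\varphi_m$ and never enumerates the models. The Bayes predictor need not belong to $H$.

**Corollary 2.** *For a family with a tractable relaxation, the following are equivalent:*

(i) *it has efficient fast rates;*

(ii) *it is efficiently completable;*

(iii) *an efficient procedure satisfies (7) for all $P$, with $\theta=1/10$ and some $K$ polynomial in $d$ and $\ln n$.*

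*In particular, fix $h\in(0,1)$. The supremum of the exponents $\beta\le1$ such that an efficient procedure has expected excess risk at most $\mathrm{poly}(d)\,n^{-\beta}$ on $\bigcup_m\mathcal P(S_m,h)$ is $1$ when (ii) holds, and $1/2$ otherwise.*

Both results are proved in Section 7.3.

Both cases of the dichotomy occur. Halfspaces on an explicit list of points are completable by linear programming, so their exponent is $1$, although ERM is NP-hard. Sparse models restricted to vectors with at most two ones have exponent $1/2$ unless $\mathrm{NP}=\mathrm{RP}$, since the proof of Corollary 1(a) uses only these vectors.

### 5.2. Selecting a model can be harder than learning in each model

In Corollary 1, each model is hard on its own. Adaptation can also be the only source of hardness.

**Proposition 1.** *There are nested models $S_1\subset S_2$ on $\mathcal X=\{0,\dots,d\}$ such that:*

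(i) *for each of the collections $\{S_1\}$ and $\{S_2\}$, an efficient procedure satisfies (7) with $V=d+1$;*

(ii) *the collection $\{S_1,S_2\}$ does not have efficient fast rates, unless $\mathrm{NP}=\mathrm{RP}$.*

The proof is in Section 7.4.

## 6. Discussion

### 6.1. Should we enlarge the models?

The usual remedy for an intractable model is to replace it by a larger, tractable one. When the model contains $s$ and the global condition holds, this only increases the complexity term. A local condition need not survive the enlargement, so the exponent of $n$ may deteriorate too. Theorem 2 shows that, for sparse models, no efficient method avoids this loss. Theorem 3 shows how to avoid it when the original models are efficiently completable.

### 6.2. Limits of the results

Our gaps are polynomial, since every distribution in the proofs can be learned efficiently at the slow rate. As in [4], this is why the obstacles of [1] do not apply. We do not prove that ordinary PAC learning is NP-hard.

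The remainder in (7) involves $V^3$ rather than $V_m$, and we do not know the best dependence achievable efficiently. Some assumption beyond completion appears necessary in Theorem 3: parity functions on $\{0,1\}^d$ are completable by Gaussian elimination, but are conjectured to be hard to learn under constant label noise.

## 7. Proofs

### 7.1. From fast rates to completion

**Proof of Theorem 1.** We may assume that $C$ takes positive integer values and that $\sigma$ does not give both labels to one point. We label the remaining points of $A$ one at a time, adding each to $\sigma$. It suffices to ensure that every model that fits $\sigma$ before a step still fits it afterwards.

Let $\sigma$ have $N\ge0$ points, and let $b$ be the next point. Call a label $y$ *forced* if some model fits $\sigma$ and all its elements fitting $\sigma$ take the value $y$ at $b$. We only have to return the forced label whenever there is one.

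Set
$$r=\Big\lceil\frac1{1-h}\Big\rceil,\qquad p=\frac1{rN+1},\qquad n=\Big(\frac{60\,C(d)}p\Big)^{\lceil1/\varepsilon\rceil},\qquad\zeta=\frac1{6\sqrt n}.$$
Let $P^\circ$ give mass $rp$ to each element of $\sigma$, and mass $p/2$ to each of $(b,0)$ and $(b,1)$. We can draw $n$ observations from $P^\circ$ in polynomial time.

Suppose that $S_m$ forces $y$. Obtain $P$ from $P^\circ$ by giving mass $p(1+\zeta)/2$ to $(b,y)$ and $p(1-\zeta)/2$ to $(b,1-y)$. We claim that $P\in\mathcal P(S_m,h)$.

The elements of $S_m$ that fit $\sigma$ equal $s$ almost surely, and there is at least one. Any other $t\in S_m$ errs on points of $\sigma$ of total mass $\pi\ge rp$. Hence $\Delta(t,s)\le\pi+p\le(2-h)\pi$. Since $h(2-h)\le1$,
$$\ell(t)\ge\pi\ge h(2-h)\pi\ge h\,\Delta(t,s),\tag{8}$$
which proves the claim.

An error at $b$ costs $p\zeta$. With data from $P$, inequality (4) therefore gives
$$\mathbb P(\tilde s(b)\ne y)\le\frac{C(d)\,n^{-1/2-\varepsilon}}{p\zeta}=\frac{6\,C(d)}{p\,n^\varepsilon}\le0.1.$$
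Since $np\zeta^2\le1/36$, Lemma 1 below shows that $\mathbb P(\tilde s(b)=y)\ge0.8$ with data from $P^\circ$.

The distribution $P^\circ$ depends on neither $m$ nor $y$. So at most one label is forced. A majority vote over $O(\ln(2\operatorname{Card}A))$ independent runs finds it with probability at least $1-1/(10\operatorname{Card}A)$. A union bound over the points of $A$ concludes the proof. ∎

**Lemma 1.** *Let $P$ and $P^\circ$ have the same marginal on $\mathcal X$, and the same regression function except at a point $b$ of mass $p$. Assume that $\eta^\circ(b)=1/2$ and $|2\eta(b)-1|=\zeta$. If $np\zeta^2\le1/36$, the total variation distance between $P^{\otimes n}$ and $(P^\circ)^{\otimes n}$ is less than $0.1$.*

**Proof.** We have $\chi^2(P,P^\circ)=p\zeta^2$. The $\chi^2$ divergence between the products is thus $(1+p\zeta^2)^n-1\le e^{1/36}-1<0.04$. The total variation distance is at most half its square root. ∎

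**Proof of Corollary 1.** By Theorem 1, it suffices to use completion to find witnesses for an NP-complete problem. Witnesses can be checked, so this places the problem in RP. We use vertex cover [15] and 2-coloring of 3-uniform hypergraphs [21]. The labeled sets are variants of those in [13, 25, 5]. In addition, we must read a witness from labels alone. Let $e_1,\dots,e_d$ be the unit vectors.

(a) Given a graph on $\{1,\dots,d\}$, let $\sigma$ give label $0$ to the origin and label $1$ to $e_i+e_j$ for each edge $ij$. Add the unit vectors to form $A$.

Suppose that the graph has a vertex cover of size at most $k$. The corresponding disjunction fits $\sigma$, so completion returns the values of some $t\in S_{d,k}$ fitting $\sigma$. Let
$$I=\{i:\ t(e_i)=1,\text{ or }t(e_j)=0\text{ for some neighbor }j\text{ of }i\}.$$
For an edge $ij$, either $t(e_j)=1$ and $j\in I$, or $t(e_j)=0$ and $i\in I$. So $I$ is a cover. Moreover, $t$ depends on each $i\in I$, because $t(e_i)\ne t(0)$ or $t(e_i+e_j)\ne t(e_j)$. Hence $\operatorname{Card}I\le k$.

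(b) Consider a set of triples in $\{1,\dots,d\}$. We may assume that no vertex lies in all triples, since otherwise a 2-coloring is immediate. Let $\sigma$ give label $1$ to each $e_i$, and label $0$ to $e_i+e_j+e_l$ for each triple. Add the points $e_i+e_j$, $i\ne j$, to form $A$. A proper coloring with classes $I_1,I_2$ gives the fitting formula
$$t(x)=\mathbf 1_{\operatorname{supp}x\subset I_1}\vee\mathbf 1_{\operatorname{supp}x\subset I_2}.\tag{9}$$

Conversely, let $t$ be a two-term DNF fitting $\sigma$. If one term contains a positive literal $x_i$, the other accepts every $e_j$ with $j\ne i$. It then contains no literal except possibly $\neg x_i$, and accepts a triple avoiding $i$, a contradiction. So $t$ has the form (9), with $I_1\cup I_2=\{1,\dots,d\}$.

The pairs with $t(e_i+e_j)=0$ are exactly those joining $I_1\setminus I_2$ to $I_2\setminus I_1$. They form a bipartite graph, and each triple contains one of them. Any proper 2-coloring of this graph is therefore a witness.

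(c) Given triples, let $\sigma$ give label $0$ to the points $\pm e_i$. Let it give label $1$ to the points $\pm e_i/2$ and to $(e_i+e_j+e_l)/3$ for each triple. Add the midpoints $(e_i+e_j)/2$ to form $A$. If $z\in\{\pm1\}^d$ is a proper coloring, the indicator of $\{|\langle z,x\rangle|\le1/2\}$ fits $\sigma$.

Conversely, let $t$ fit $\sigma$. Both halfspaces contain all the $\pm e_i/2$. They can thus be written $\{\langle c,x\rangle\le1\}$ and $\{\langle c',x\rangle\le1\}$, with $|c_i|,|c'_i|\le2$. Neither can exclude both $e_i$ and $-e_i$. Hence there are signs $z_i$ with
$$z_ic_i\in(1,2]\qquad\text{and}\qquad-z_ic'_i\in(1,2].$$
A triple with equal signs would have its centroid excluded, so $z$ is a proper coloring. Also, $t((e_i+e_j)/2)=0$ if and only if $z_i=z_j$. The completion therefore determines $z$ up to sign. ∎

### 7.2. Tight lower bound (proof of Theorem 2)

Suppose that (5) fails for all large $d$. We construct polynomial-size circuits for minimum vertex cover. The idea is to place many independent graphs in one distribution, and to supply the answers for all but one of them as advice. The last step is in the spirit of the proof that P-selective sets have small circuits [17].

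**Parameters.** Fix an integer $r\ge5/\varepsilon$. For a large integer $\nu$, set
$$d=\nu^r,\qquad B=\nu^{r-1},\qquad n=n_d,\qquad c=\frac{1-h}{36},$$
$$\zeta=\Big(\frac Bn\Big)^{1/(2+\alpha)},\qquad p=\frac{c\,\zeta^\alpha}{B\nu^3},\qquad\omega=\frac1{2B\nu^2}.$$
Then $\zeta<1$ and $np\zeta^2=c/\nu^3\le1/36$. Moreover,
$$Bp\zeta\ge c\,\nu^{-4}(d/n)^{(1+\alpha)/(2+\alpha)}.$$
Since $d^{-\varepsilon}\le\nu^{-5}$, for large $\nu$ we have
$$\forall k,\ \forall P\in\mathcal Q_{d,k}\qquad\mathbb E\,\ell(\tilde s)\le Bp\zeta/10.\tag{10}$$

**The distributions.** An *instance* is a triple $I=(G,i,k)$, where $G$ is a graph on $\nu$ vertices, $i$ is a vertex, and $k$ is the size of a minimum cover of $G$. Call $I$ *decided* if $i$ lies in all minimum covers or in none. Put $y(I)=1$ in the first case and $y(I)=0$ in the second.

Take decided instances $I_j=(G_j,i_j,k_j)$, $1\le j\le B$, and write $y_j=y(I_j)$ and $k=\sum_jk_j$. Split the $d$ coordinates into $B$ blocks, and identify block $j$ with the vertices of $G_j$. Define $P$ as follows.

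- For each edge $il$ of each graph, the point $e_i+e_l$ has mass $\omega$ and label $1$.
- Each point $b_j=e_{i_j}$ has mass $p$, and label $y_j$ with probability $(1+\zeta)/2$.
- The origin has label $0$ and the remaining mass, which is at least $1-1/4-c\ge1/2$.

We check that $P\in\mathcal Q_{d,k}$. The support has at most $B\nu^2=d\nu\le d^{1+\varepsilon}$ points. Condition (1) holds because $|2\eta-1|$ equals $\zeta$ on a set of mass $Bp\le\zeta^\alpha$, and equals $1$ on the rest of the support. The disjunction over a union of minimum covers of the $G_j$ belongs to $S_{d,k}$ and equals $s$ almost surely.

For the local condition, fix $t\in S_{d,k}$. Let $\pi$ be the mass of the noiseless points at which $t$ errs, and let $N$ be the number of $j$ with $t(b_j)\ne y_j$. As in (8), it suffices to show that
$$pN\le(1-h)\pi.\tag{11}$$
If $t(0)=1$, this holds because $pN\le c$ and $\pi\ge1/2$.

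Assume that $t(0)=0$, and consider a block $j$ in which $t$ labels all edge points correctly. The coordinates of this block on which $t$ depends form a cover $D$ of $G_j$, so $\operatorname{Card}D\ge k_j$. If $\operatorname{Card}D=k_j$, then $t(b_j)=y_j$:

- if $y_j=0$, then $i_j\notin D$, so $t(b_j)=t(0)=0$;
- if $y_j=1$, then $i_j\in D$, and by minimality $i_j$ has a neighbor $l\notin D$, so $t(b_j)=t(b_j+e_l)=1$.

Let $N_1$ be the number of blocks with an error on an edge point. Let $N_2$ be the number of other blocks with $t(b_j)\ne y_j$. Each of the latter uses at least $k_j+1$ coordinates. Since $t$ depends on at most $\sum_jk_j$ coordinates and $k_j\le\nu-1$, we obtain $N_2\le(\nu-1)N_1$. Thus
$$pN\le p\nu N_1\le2c\,\omega N_1\le(1-h)\pi,$$
which proves (11).

**Solving a random instance.** Let $\mu$ be any distribution on decided instances, and draw $I_1,\dots,I_B$ independently from $\mu$. An error at $b_j$ costs $p\zeta$. By (10), there is an index $j$ with $\mathbb P(\tilde s(b_j)\ne y_j)\le0.1$, where the probability includes the draw of the instances.

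Now replace the labels at $b_j$ by fair coins. By Lemma 1, applied conditionally on the instances, the error probability is at most $0.2$.

Each observation of this modified experiment can be generated by first drawing one of the following:

- a pair of coordinates within a block, each pair having probability $\omega$;
- a block $j'$, each having probability $p$, together with a label for $b_{j'}$;
- the origin, with the remaining probability.

A pair $\{i,l\}$ is converted into $(e_i+e_l,1)$ if it is an edge, and into $(0,0)$ otherwise. These draws, the other instances, and the random bits of the procedure are jointly independent of $I_j$. Fix them at values for which the error probability over $I_j\sim\mu$ is at most $0.2$.

What remains is a deterministic computation on the input $I_j$: build the sample, compute $k$, and output $\tilde s(b_j)$. It is performed by a circuit whose size is bounded by a polynomial in $\nu$ that does not depend on $\mu$.

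**Solving every instance.** By the minimax theorem, there is a distribution over circuits of this size with error probability at most $0.2$ on every decided instance. There are at most $2^{\nu^2}$ instances. By Hoeffding's inequality and a union bound, the majority of some $O(\nu^2)$ of these circuits is correct on all decided instances.

Let $G$ have minimum cover size $k\ge1$. Choose an edge $il$, and evaluate this majority on $(G,i,k)$. If the answer is $1$, some minimum cover contains $i$. If it is $0$, some minimum cover omits $i$, and so contains $l$. Both statements hold whether or not the instance is decided.

Select the vertex so obtained and delete its edges. The minimum cover size drops by exactly one, so $k$ iterations produce a minimum cover. Finally, try every initial value of $k$ and keep the smallest valid cover found. This gives polynomial-size circuits for vertex cover, contradicting $\mathrm{NP}\not\subset\mathrm{P/poly}$. ∎

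### 7.3. Oracle inequality

The analysis of Step 2 is an $\varepsilon$-net argument [14]. Step 3 combines the majority device of Nemirovsky and Yudin [24] with a comparison across scales in the manner of Lepski [19].

**Proof of Theorem 3.** We first check efficiency. For each sign and each index in the definition of $\rho$, finding the most violated constraint in (6) is a linear optimization over $H$. The constraints have polynomial bit length. A linear function can be optimized over such a polytope in polynomial time, given polynomial-time separation ([11], Theorem 6.4.9). Each candidate needs one optimization over $H$, and the final output needs $J+1$.

If $K>n$, then (7) is trivial, so assume $K\le n$. In particular, $\tau\le1$.

The function $z\mapsto\min_i\{2^{-i}z+2^i\tau\}$ is non-negative, non-decreasing and concave, hence subadditive. So $\rho$ satisfies the triangle inequality. Moreover,
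$$\rho\le2\qquad\text{and}\qquad\rho\le3\sqrt{\tau\max\{\Delta_n,\tau\}}.\tag{12}$$
For the first bound, and for the second when $\Delta_n\le\tau$, take $i=0$. Otherwise, take for $2^{-i}$ the largest power of two not exceeding $\sqrt{\tau/\Delta_n}$.

Let $\ell_n(g)=n^{-1}\sum_i|2\eta(X_i)-1|\mathbf 1_{g(X_i)\ne s(X_i)}$. By Lemma 2 below, with probability at least $1-1/n$, all $g,g'\in H$ satisfy
$$|L_n(g)-L_n(g')-\ell(g)+\ell(g')|\le\rho(g,g'),\tag{13}$$
$$|\ell_n(g)-\ell_n(g')-\ell(g)+\ell(g')|\le\rho(g,g'),\tag{14}$$
$$\Delta_n(g,g')\le3\Delta(g,g')+\tau,\qquad\ell_n(g)\le3\ell(g)+\tau.\tag{15}$$
We condition on such a sample.

Fix $m$, and put $t=s_m$, $M=10^4W/\theta$ and $\delta=\varphi_m^\star(\sqrt{K/n})$. We may assume that $\delta$ is finite. Note that $M\sqrt\tau=\sqrt{K/n}\le1$. For $u\in S_m$, we have $\sqrt{\Delta(u,s)}\le\sqrt{v(u)}+\ell(u)$, so (2) gives
$$M\sqrt{\tau\Delta(u,s)}\le2\ell(u)+\delta.$$
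Together with (12) and (15), this yields, for all $u\in S_m$,
$$\rho(u,t)\le6\sqrt{\tau\Delta(u,s)}+6\sqrt{\tau\Delta(t,s)}+3\tau\le\frac{12}M\big(\ell(u)+\ell(t)+\delta\big)+3\tau.\tag{16}$$
Define $a^*=\theta(\ell(t)+\delta)+100\tau$.

*Claim. If $a=a_j\ge a^*$ and $\rho(w_j,t)\le a$, then $\rho(w_{j+1},t)\le a/2$ with conditional probability at least $1-n^{-2}$.*

The weights $q_{i,y}=|2\eta(X_i)-1|\mathbf 1_{y=s(X_i)}$ give $Q=\ell_n$, and they satisfy (6) by (13) and (14). So the program is feasible, and its solution has $Q(w)\le\ell_n(w)$. By (6) and (13)–(15),
$$Q(t)\le\ell_n(w)+L_n(t)-L_n(w)+2a\le\ell_n(t)+4a\le3\ell(t)+\tau+4a\le8a/\theta.$$

In one repetition of Step 2, each of the following events has probability at most $0.1$.

- The predictor $t$ does not fit $\sigma$. The probability of this is at most $\theta Q(t)/(80a)$.
- Some $g\in H$ with $Q(g)>80Wa/\theta$ fits $\sigma$. A given $g$ fits $\sigma$ with probability at most $\exp(-\theta Q(g)/(80a))$. By Sauer's lemma, the total probability is at most $(n+1)^Ve^{-W}$.
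- The completion algorithm fails.

Outside these events, the candidate agrees on the sample with some $u\in S_m$ such that $Q(u)\le80Wa/\theta$. Since $\rho$ only depends on values on the sample, we identify the candidate with $u$. By (13), (6) and $Q(t)\ge0$,
$$\ell(u)-\ell(t)\le Q(u)+2\rho(u,w)+2\rho(t,w)+\rho(u,t)\le80Wa/\theta+4a+3\rho(u,t).$$
As $\ell(t)+\delta\le a/\theta$, it follows that
$$\ell(u)+\ell(t)+\delta\le86Wa/\theta+3\rho(u,t).$$
Inserting this in (16) gives
$$\rho(u,t)\le0.1032\,a+0.0036\,\rho(u,t)+0.03\,a,$$
so that $\rho(u,t)\le a/6$.

Call a candidate *good* if it satisfies this last bound. The candidates are independently good with probability at least $0.7$. By Hoeffding's inequality, more than half of them are good with probability at least $1-e^{-2J}\ge1-n^{-2}$.

In that case, every good candidate meets the requirements of Step 3. Also, every candidate meeting them is within $a/3$ of a good one. Hence $\rho(w_{j+1},t)\le a/3+a/6$, which proves the claim.

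Let $j^*$ be the first index with $a_{j^*}<a^*$. We have $j^*\le J$, because $a_J\le2/n$. Since $\rho(w_0,t)\le2=a_0$, the claim shows that $\rho(w_{j^*},t)\le a_{j^*}$ with probability at least $1-1/n$. Each later step either leaves $w_j$ unchanged or moves it by at most $2a_j$. Therefore
$$\rho(w_J,t)\le5a_{j^*}\le5a^*.$$

By (13) and the definition of $\tilde s$,
$$\begin{aligned}\ell(\tilde s)-\ell(w_J)&\le L_n(\tilde s)-L_n(w_J)+\rho(\tilde s,w_J)\\&\le L_n(t)-L_n(w_J)+\rho(t,w_J)\\&\le\ell(t)-\ell(w_J)+2\rho(t,w_J).\end{aligned}$$
So, with overall probability at least $1-2/n$,
$$\ell(\tilde s)\le\ell(t)+10a^*\le(1+10\theta)\ell(t)+\delta+1000\tau.$$
Since $\ell\le1$ and $1000\tau+2/n\le K/n$, inequality (7) follows. ∎

The next lemma uses the offset symmetrization of [20].

**Lemma 2.** *Inequalities (13)–(15) hold for all $g,g'\in H$ with probability at least $1-1/n$.*

**Proof.** Let $\mathcal G$ consist of the functions $(1-2y)(g-g')$, $(1-2\eta)(g-g')$ and $\pm|g-g'|$, where $g,g'\in H\cup\{s\}$. Each satisfies $f^2\le|g-g'|$, and $\mathcal G=-\mathcal G$. By Sauer's lemma, $\mathcal G$ has at most $N=4(2n+2)^{2V}$ restrictions to any $2n$ points.

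Let $P_n$ be the empirical measure of the $\xi_i=(X_i,Y_i)$. For $\lambda>0$, put
$$Z=\sup_{f\in\mathcal G}\big\{n\lambda(P_n-P)f-n\lambda^2(P_n+P)f^2\big\}.$$
Introduce an independent sample $(\xi'_i)$ and Rademacher signs $(\epsilon_i)$. By Jensen's inequality and symmetry,
$$\mathbb Ee^Z\le\mathbb E\sup_{f\in\mathcal G}\prod_{i=1}^n\exp\Big(\lambda\epsilon_i\big(f(\xi_i)-f(\xi_i')\big)-\lambda^2\big(f(\xi_i)^2+f(\xi_i')^2\big)\Big)\le N.$$
The last step bounds the supremum by a sum over restrictions, and uses $\cosh(z-z')\le e^{z^2+z'^2}$.

Let $x=W/5$. By Markov's inequality, with probability at least $1-Ne^{-x}$,
$$\forall f\in\mathcal G\qquad|(P_n-P)f|\le\lambda(P_n+P)f^2+\frac x{n\lambda}.$$
We apply this with $\lambda=1/2$ and with $\lambda=2^{-i}/4$ for $0\le i\le J$. Since $x\ge(2V+3)\ln(2n+2)$, the total failure probability is at most $(J+2)Ne^{-x}\le1/n$.

With $\lambda=1/2$ and $f=|g-g'|$, we get $\Delta_n\le3\Delta+4x/n$ and $\Delta\le3\Delta_n+4x/n$. With $\lambda=1/2$ and $f=(1-2\eta)(g-s)\in[0,1]$, we get $\ell_n(g)\le3\ell(g)+4x/n$. This proves (15).

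With $\lambda=2^{-i}/4$, we then get
$$|(P_n-P)f|\le2^{-i}\Big(\Delta_n(g,g')+\frac xn\Big)+2^i\,\frac{4x}n\le2^{-i}\Delta_n(g,g')+2^i\tau.$$
Minimizing over $i$ gives (13) and (14). ∎

**Proof of Corollary 2.** Theorem 1 shows that (i) implies (ii), and Theorem 3 that (ii) implies (iii). Under (iii), the expected excess risk on $\mathcal P(S_m,h)$ is at most $K/(4hn)+K/n$. This gives every exponent $\beta<1$, and in particular (i).

If (ii) fails, Theorem 1 excludes every $\beta>1/2$. The exponent $1/2$ is attained by ERM over $H$, whose expected excess risk on these distributions is $O(\sqrt{V/n})$ [6]. ∎

### 7.4. Proof of Proposition 1

Identify a predictor $t$ with the pair $(t(0),z)$, where $z=(t(1),\dots,t(d))$. Let $\mathcal L$ be the set of $z\in\{0,1\}^d$ that have an odd number of ones, or whose first $d-1$ bits encode a satisfiable formula. Define
$$S_1=\{0\}\times\mathcal L,\qquad S_2=S_1\cup\big(\{1\}\times\{0,1\}^d\big).$$

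(i) To complete $\sigma$ in $S_1$, set $t(0)=0$. If some coordinate of $z$ is unlabeled, fill in the unlabeled coordinates so that the number of ones is odd. Otherwise nothing remains to be chosen.

To complete $\sigma$ in $S_2$, do the same if $(0,0)\in\sigma$. Otherwise, set $t(0)=1$ and fill in $z$ arbitrarily.

Theorem 3 now applies to each model, with $H$ the class of all predictors.

(ii) Given a formula, append one bit to its encoding to obtain a string $z$ with an even number of ones. Let $\sigma$ label $\{1,\dots,d\}$ according to $z$, and let $A=\mathcal X$.

If the formula is satisfiable, then $S_1$ fits $\sigma$, so a completion must have $u(0)=0$. Otherwise, the only element of $S_2$ fitting $\sigma$ is $(1,z)$, so $u(0)=1$. By Theorem 1, efficient fast rates would give $\mathrm{NP}\subset\mathrm{BPP}$, which is equivalent to $\mathrm{NP}=\mathrm{RP}$. ∎
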